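# Sharp Conditions on the Relaxation Parameters of the Subgradient Method for Convex Feasibility on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine the prescribed sequences of relaxation parameters $\lambda_k\in(0,2)$ for which the cyclic subgradient method solves every consistent convex feasibility problem on every complete Riemannian manifold with sectional curvature bounded below. A non increasing sequence has this property if and only if
$$\sum_k\frac{\ln(1+\lambda_kP_k)}{P_k}=\infty,\qquad P_k=\prod_{j<k}(1+\lambda_j).$$
Thus $\lambda_k=a/(k+1)$ works exactly when $a\le1$. For non increasing sequences, the same test decides finite convergence of a variant of the method under a Slater condition. We also characterize the non monotone sequences for the first method. Our conditions are necessary on each Hadamard manifold of pinched negative curvature and on each symmetric space of non compact type.

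**Key words:** Feasibility problem, Subgradient algorithm, Relaxation parameters, Negative curvature.

## 1 Introduction

Let $f_1,\dots,f_m$ be real convex functions on a complete connected Riemannian manifold $M$. We consider the problem
$$\text{find a point } x^*\in C:=\{x\in M: f_i(x)\le0,\ i=1,\dots,m\},$$
and we always suppose that $C\neq\emptyset$. Bento and Melo [1] carried the cyclic subgradient method of Censor and Lent [2] over to this setting. Given parameters $\lambda_k\in(0,2)$, it reads as follows.

**Algorithm 1**

**Step 1:** Choose $x^0\in M$.

**Step 2:** Put $i_k=(k \bmod m)+1$. If $f_{i_k}(x^k)\le0$, let $x^{k+1}=x^k$. If not, choose $s^k\in\partial f_{i_k}(x^k)$ and let
$$x^{k+1}=\exp_{x^k}\Big(-\lambda_k\frac{f_{i_k}(x^k)}{\|s^k\|^2}\,s^k\Big).$$

It is proved in [1] that the iterates converge to a solution when the curvature is non negative and $\delta\le\lambda_k\le2-\delta$ for some $\delta>0$. The case of negative curvature was left open there. Wang, Li and Yao [3] and Wang, Li, Wang and Yao [4] treated curvature bounded below by $-\kappa^2$, under further restrictions on the step size. For a single function, Ferreira, Louzeiro and Prudente [5] use a constant parameter
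$$\lambda<\frac{2\tanh(\kappa d_0)}{\kappa d_0},\qquad d_0=d(x^0,C).$$
This choice requires an estimate of the distance to the unknown solution set. Exogenous step lengths, which define a different method, are studied in [5, 6]. Criscitiello and Boumal [7] and Criscitiello [8] prove complexity lower bounds in hyperbolic space when such an estimate is given.

We ask which parameters can be fixed in advance, with no information on $\kappa$ or $d_0$. Call $\{\lambda_k\}$ *admissible for* $M$ if Algorithm 1 converges to a point of $C$ for every problem on $M$, every starting point and every choice of subgradients. The answer depends on the test
$$\sum_{k=0}^\infty\frac{\ln(1+\lambda_kP_k)}{P_k}=\infty,\qquad\text{where } P_k=\prod_{j<k}(1+\lambda_j), \tag{T}$$
through the following two conditions.

**A.** $\sum_j\lambda_{jm+i}=\infty$ for all integers $0\le i<m$.

**B.** Every non summable subsequence of $\{\lambda_k\}$, with its own products $P_k$, satisfies (T).

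We prove that A and B imply admissibility for every complete manifold with curvature bounded below. Conversely, both are necessary on each Hadamard manifold of pinched negative curvature, on each symmetric space of non compact type, and on the cone of positive definite matrices with its affine invariant metric. So all these spaces have the same admissible sequences, whatever their dimension (at least two) and curvature bounds. For non increasing sequences, the single test (T) replaces A and B.

In particular, $\lambda_k=1/(k+1)$ always works under a lower curvature bound, while $\lambda_k=(1+\varepsilon)/(k+1)$ can send the iterates to infinity in the hyperbolic plane. So can every sequence allowed in [1]. The logarithm in (T) has a geometric origin. In curvature $-1$, a step taken at distance $r$ from a solution can increase that distance by about $\lambda r-\ln(\lambda r)$ when $\lambda r$ is large, and by no more.

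Sections 2 and 3 contain the geometric tools. Section 4 proves that our conditions are sufficient, and Section 5 that they are necessary. Section 6 treats non increasing sequences, finite convergence and explicit thresholds.

## 2 Preliminaries on Riemannian geometry

We write $\sec$ for the sectional curvature and $d_E=d(\cdot,E)$ for the distance to a set or point $E$. A *Hadamard manifold* is a complete simply connected manifold with $\sec\le0$. Multiplying the metric by a constant does not change the iterates, so we may normalize curvature bounds. For $r,t\ge0$ and $c\in[-1,1]$, put
$$\Phi(r,t,c)=\cosh r\cosh t-c\sinh r\sinh t=\tfrac{1-c}2\cosh(r+t)+\tfrac{1+c}2\cosh(r-t).\tag{1}$$

**Proposition 2.1** (Toponogov and Rauch, see [9]). *Let a minimizing geodesic of length $r$ from $x$ to $y$ and a geodesic of length $t$ from $x$ to $x^+$ meet at $x$ at an angle $\theta$.*

*(a) If $M$ is complete and $\sec\ge-1$, then $\cosh d(x^+,y)\le\Phi(r,t,\cos\theta)$.*

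*(b) If $M$ is a Hadamard manifold and $\sec\le-1$, the reverse inequality holds.*

The examples will be built under the following hypothesis.

**H.** *$M$ is a Hadamard manifold containing a connected, complete, totally geodesic submanifold $N$ with $\dim N\ge2$, whose sectional curvature lies between two negative constants.*

The case $N=M$ is allowed. Symmetric spaces of non compact type, and the cone of positive definite matrices of order at least two, satisfy H because they contain totally geodesic hyperbolic planes. Under H we normalize so that $-\kappa^2\le\sec_N\le-1$. The submanifold $N$ is convex in $M$ and is itself a Hadamard manifold.

The *Gromov product* is $(x|y)_z=\frac12\big(d(z,x)+d(z,y)-d(x,y)\big)$. It is 1-Lipschitz in each of the three points. If $[z,x]$ denotes the geodesic segment, then
$$(a|x)_z+(z|x)_a=d(z,a),\qquad d(z,a)-d(z,x)\le(z|x)_a\le d(a,[z,x]).\tag{2}$$

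**Proposition 2.2** (Nica and Špakula [10]). *In every CAT$(-1)$ space, and hence in $N$,*
$$e^{-(x|y)_z}\le e^{-(x|w)_z}+e^{-(w|y)_z}\qquad\text{for all }x,y,w,z.$$

**Proposition 2.3** (Bowditch [11, Proposition 2.5.4]). *There is $\sigma=\sigma(\kappa)$ such that, if $S\subset N$ is a union of geodesic segments with a common endpoint, then every point of the closed convex hull of $S$ is within distance $\sigma$ of $S$.*

Bowditch proves this for quasiconvex sets, with $\sigma$ depending also on the quasiconvexity constant. The sets $S$ above are uniformly quasiconvex because triangles in $N$ are thin.

## 3 Convexity on Riemannian manifolds

A function is *convex* if its composition with every geodesic is convex. A vector $s\in T_xM$ belongs to $\partial f(x)$ if $f(\exp_xv)\ge f(x)+\langle s,v\rangle$ for all $v\in T_xM$. Convex functions are continuous, and their subgradients are bounded on bounded sets [1].

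If $f(x)>0$ and $0\ne s\in\partial f(x)$, we call $\exp_x(-\lambda f(x)s/\|s\|^2)$ a *$\lambda$-step for $f$ from $x$*.

On a Hadamard manifold, the distance to a non empty closed convex set $E$ is convex and 1-Lipschitz. Outside $E$ it is $C^1$, and its gradient is the unit vector pointing away from the nearest point. Under H, if $E\subset N$, this gradient is tangent to $N$ at points of $N\setminus E$.

The next lemma separates a point $a$ from all points seen from $a$ almost in the direction of $z$. Its second part tilts the separating set by a bump function, a device going back to Anderson [12].

**Lemma 3.1.** *Assume H. There is $\alpha=\alpha(\kappa)\in(0,\pi/2)$ with the following property. Let $z,a\in N$ and $\sigma+2\le D\le d(z,a)$. Let $E$ be the closed convex hull of $\{x\in N:(z|x)_a\ge D\}$. Then:*

*(i) $z\in E$ and $d(a,E)\ge D-\sigma$;*

*(ii) there is a closed convex set $W$ with $E\subset W\subset N$ and $0<d(a,W)\le1$, such that the angle between $\operatorname{grad}d_W(a)$ and $\operatorname{grad}d_z(a)$ lies in $[\alpha,\pi/2]$.*

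*Proof.* We work in $N$. Since $(z|z)_a=d(z,a)$, we have $z\in E$. By (2), the union of the segments $[z,x]$ with $(z|x)_a\ge D$ is at distance at least $D$ from $a$. Proposition 2.3 gives (i).

Put $g=\frac12\big(\max\{d_E-d_E(a)+1,0\}\big)^2$. This function is convex and vanishes on $E$. We claim that $(g\circ\gamma)''\ge2/5$, in the barrier sense, along unit speed geodesics in $B(a,1/2)$.

Let $x$ be in this ball and let $p$ be its nearest point in $E$. Let $\Sigma$ be the image under $\exp_p$ of the hyperplane orthogonal to $[p,x]$. The set $E$ lies on the closed side of $\Sigma$ opposite to $x$. Hence $d_\Sigma\le d_E$ near $x$.

The point $p$ is the unique nearest point to $x$ in $\Sigma$, and the second fundamental form of $\Sigma$ vanishes at $p$. Therefore $d_\Sigma(x)=d_E(x)$ and $d_\Sigma$ is smooth near $x$. By Riccati comparison, its Hessian at $x$ is at least $\tanh d_E(x)\ge\tanh(3/2)$ in the directions orthogonal to its gradient. Replacing $d_E$ by $d_\Sigma$ near $x$ in the formula for $g$ gives a lower support function. Its Hessian at $x$ is at least $\min\{1,\frac12\tanh\frac32\}>2/5$, which proves the claim.

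Let $u=\operatorname{grad}d_z(a)$ and $e=\operatorname{grad}g(a)=\operatorname{grad}d_E(a)$. Since $d_E$ is convex and $d_E(z)<d_E(a)$, we have $0<\langle e,u\rangle\le1$. Choose a unit vector $w\perp u$ with $\langle w,e\rangle\ge0$, and put
$$b=(\chi\circ d_a)\,(d_y-1),\qquad y=\exp_a(-w).$$
Here $\chi$ is a fixed smooth function equal to 1 near 0 and to 0 on $[1/3,\infty)$. Then $b(a)=0$ and $\operatorname{grad}b(a)=w$. By Hessian comparison, the Hessian of $b$ is bounded in terms of $\kappa$.

So $\tilde g=g+\epsilon b$ is convex for some $\epsilon=\epsilon(\kappa)>0$. It vanishes on $E$, and $\tilde g(a)=1/2$. Its gradient $e+\epsilon w$ at $a$ makes an angle in $[\arctan\epsilon,\pi/2)$ with $u$.

Take $W=\{\tilde g\le\frac12-\eta\}$. The function $\tilde g$ is $C^1$ near $a$. Thus, as $\eta\downarrow0$, we have $d(a,W)\to0$, and $\operatorname{grad}d_W(a)$ tends to the direction of $e+\epsilon w$. For small $\eta$ we obtain (ii) with $\alpha=\frac12\arctan\epsilon$. □

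## 4 Algorithm 1: basic properties and convergence result

In this section $M$ is complete and $\sec\ge-1$. Define the non decreasing function
$$G(\rho)=\begin{cases}0,&0\le\rho\le1,\\ \rho-1-\ln\rho,&\rho\ge1.\end{cases}$$

**Lemma 4.1.** *Let $f$ be convex with $f(y)\le0<f(x)$. Let $x^+$ be a $\lambda$-step for $f$ from $x$, with $\lambda\in(0,2)$ and subgradient $s$. Put $q=f(x)/\|s\|$, $r=d(x,y)$ and $r^+=d(x^+,y)$. Then $r^+\le3r$, and:*

*(i) if $\lambda\cosh r\le1$, then $\cosh r^+\le\cosh r-\lambda q^2/2$;*

*(ii) if $r\ge1$, then $20r^+\le20r+G(20\lambda r)$.*

*Proof.* Let $c$ be the cosine of the angle between $-s$ and a minimizing geodesic from $x$ to $y$. The subgradient inequality gives $0<q\le rc$. With $\rho=\lambda r$, the step length $t=\lambda q$ therefore satisfies $t\le\rho c<2r$. This gives $r^+\le3r$. By Proposition 2.1(a),
$$\cosh r^+\le\Phi(r,t,c)=\cosh r+\sinh t\,\big[\cosh r\tanh(t/2)-c\sinh r\big].\tag{3}$$
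In case (i), the bracket is at most $\frac12\lambda q\cosh r-q\le-q/2$. Since $\sinh t\ge\lambda q$, this proves (i).

Let $r\ge1$. If $\rho\le3/2$, the bracket is at most $c\cosh r\,(\rho/2-\tanh r)\le0$, so $r^+\le r$. If $\rho>3/2$, we use (1), (3) and $|r-t|\le r$ to get
$$e^{r^+-r}\le(1-c)e^{\rho c}+2\le\frac{3e^{\rho-1}}{\rho}.$$
The last inequality follows from $(1-c)e^{-\rho(1-c)}\le1/(e\rho)$ and $\rho\le e^{\rho-1}$. Since $\ln\rho>0.4$,
$$r^+-r\le\rho-\ln\rho+0.1\le\rho-0.2-\tfrac1{20}\ln\rho\le\tfrac1{20}G(20\rho).\qquad\square$$

The test (T) enters through a scalar recursion.

**Lemma 4.2.** *Assume that B holds, or that $\{\lambda_k\}$ is non increasing and satisfies (T). Then, for every $R_0>0$, the sequence defined by*
$$R_{k+1}=R_k+G(\lambda_kR_k)$$
*is bounded. Moreover, $\lambda_k\to0$.*

*Proof.* Suppose that $\{R_k\}$ is unbounded. Let $n_0<n_1<\cdots$ be the indices $k$ with $\lambda_kR_k>1$; at all other indices $R_{k+1}=R_k$. If $\{\lambda_k\}$ is non increasing, then $n_j=j$, because one index with $\lambda_kR_k\le1$ would make $R$ constant from then on. Put
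$$\nu_j=\lambda_{n_j},\qquad\Pi_j=\prod_{i<j}(1+\nu_i),\qquad\rho_j=\nu_jR_{n_j}>1,\qquad w_j=R_{n_j}/\Pi_j.$$
The recursion becomes
$$w_j-w_{j+1}=\frac{1+\ln\rho_j}{\Pi_{j+1}}.\tag{4}$$
In particular $R_{n_j}\le R_0\Pi_j$, so $\{\nu_j\}$ is not summable. Since $w_j>0$, (4) also gives
$$\sum_j\frac{\ln\rho_j}{\Pi_{j+1}}\le R_0,\qquad T_j:=\sum_{i\ge j}\frac1{\Pi_{i+1}}\le w_j.$$
Hence $1+\nu_j\Pi_j=1+\rho_j/w_j\le\rho_j(1+1/T_j)$. Using $1/\Pi_{j+1}=T_j-T_{j+1}$, we find
$$\sum_j\frac{\ln(1+\nu_j\Pi_j)}{\Pi_{j+1}}\le R_0+\int_0^{T_0}\ln(1+1/t)\,dt<\infty.$$
As $\Pi_{j+1}\le3\Pi_j$, the sequence $\{\nu_j\}$ violates (T). This contradicts either hypothesis.

Finally, if $\lambda_k\ge\varepsilon>0$ infinitely often, the choice $R_0=2/\varepsilon$ gives infinitely many increments of size at least $G(2)>0$. This has just been excluded. □

**Corollary 4.1.** *Assume the hypothesis of Lemma 4.2 and fix $z\in M$. Suppose that each $x^{k+1}$ either equals $x^k$ or is a $\lambda_k$-step from $x^k$ for a convex function that is non positive at $z$. Let $q_k=d_k/\lambda_k$, where $d_k$ is the length of the step ($d_k=0$ in the first case). Then $\{x^k\}$ is bounded and $\sum_k\lambda_kq_k^2<\infty$.*

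*Proof.* Take $R_0=20\max\{3,d(x^0,z)\}$. By induction $20\,d(x^k,z)\le R_k$: we use Lemma 4.1(ii) if $d(x^k,z)\ge1$, and $r^+\le3r$ otherwise. So $\{x^k\}$ is bounded. Since $\lambda_k\to0$, Lemma 4.1(i) applies with $y=z$ for all large $k$. Summing those inequalities gives the second assertion. □

The proof below adapts the accumulation point argument of Aharoni and Censor [13].

**Theorem 4.1.** *Assume that $\{\lambda_k\}$ satisfies A and B, or that it is non increasing and satisfies (T). Then it is admissible for every complete Riemannian manifold with sectional curvature bounded below.*

*Proof.* Condition A holds in the second case too, since the $k$-th term of (T) is at most $\lambda_k$ and the sequence is monotone.

Apply Corollary 4.1 with $z\in C$. Let $\bar x$ be an accumulation point of $\{x^k\}$ and let $I=\{i:f_i(\bar x)>0\}$. The subgradients $s^k$ are bounded. So there are $\varepsilon,c>0$ such that $q_k\ge c$ whenever $i_k\in I$ and $d(x^k,\bar x)\le\varepsilon$. For large $k$ with $d(x^k,\bar x)\le\varepsilon$, we have
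$$d(x^{k+1},\bar x)\le d(x^k,\bar x)+\lambda_kq_k^2/c.\tag{5}$$
If $i_k\in I$, this follows from the triangle inequality. If $i_k\notin I$, it follows from Lemma 4.1(i) with $y=\bar x$.

Given $\varepsilon'\in(0,\varepsilon)$, choose a large $k$ with $d(x^k,\bar x)+c^{-1}\sum_{j\ge k}\lambda_jq_j^2\le\varepsilon'$. By (5), all later iterates are within $\varepsilon'$ of $\bar x$. Thus $x^k\to\bar x$.

If some $i$ belonged to $I$, we would have $q_k\ge c$ for all large $k$ with $i_k=i$. The corresponding $\lambda_k$ would then be summable, contrary to A. Hence $\bar x\in C$. □

## 5 Algorithm 1: divergence result

In this section we assume H and fix $z\in N$. We construct a function for which the iterates make a long jump at each index of a chosen subsequence and hardly move at the other indices. Distance functions to convex sets are also the building blocks of the hard instances in [7]. Our first lemma produces the jumps.

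**Lemma 5.1.** *There is $\rho_*=\rho_*(\kappa)$ with the following property. Let $a$ and $W$ be as in Lemma 3.1. Let $r=d(z,a)$, $\nu\in(0,2)$ and $\rho=\nu r\ge\rho_*$. Denote by $x(\mu)\in N$ the $\nu$-step from $a$ for*
$$F_\mu=d_z-1+\mu\,d_W.$$
*Then, for every $\ell\in[2\ln\rho,3\ln\rho]$, there is $\mu\in(0,1/\rho]$ such that*
$$(z|x(\mu))_a=\ell,\qquad r+\rho-3-2\ell\le d(z,x(\mu))\le r+\rho-2\ell.$$

*Proof.* Let $0\le\mu\le1/\rho$ and $s=\operatorname{grad}F_\mu(a)$. Lemma 3.1 gives $1\le\|s\|\le1+\mu$ and $r-1\le F_\mu(a)\le r$. So the step length $t$ lies in $[\rho-3,\rho]$. Since $d(z,x(\mu))=r+t-2(z|x(\mu))_a$, it suffices to obtain the first equality.

For $\mu=0$, the step follows the geodesic from $a$ through $z$. As $r>\rho/2$, we get $(z|x(0))_a=\min\{t,r\}>3\ln\rho$ for large $\rho$.

For $\mu=1/\rho$, the angle $\theta$ between the step and $[a,z]$ satisfies $\sin\theta\ge(\sin\alpha)/(2\rho)$. Proposition 2.1(b) and (1) give
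$$e^{d(z,x(\mu))}\ge\tfrac12\sin^2(\theta/2)\,e^{r+t}.$$
Therefore $(z|x(\mu))_a\le\ln(4\rho/\sin\alpha)+1<2\ln\rho$ for large $\rho$. The intermediate value theorem finishes the proof. □

The second lemma makes the algorithm wait for any prescribed number of iterations.

**Lemma 5.2.** *Let $F$ be a convex function that is positive and $C^1$ near $a$, and let $E$ be a closed convex set with $d_E(a)\ge2$. Let $p\ge0$ be an integer, $\tau_0,\dots,\tau_{p-1}>0$ and $\varepsilon>0$. There is a non decreasing convex $C^1$ function $h$, vanishing on $(-\infty,d_E(a)-1]$, with the following property. If $y_0=a$ and $y_{i+1}$ is the $\tau_i$-step for $F+h\circ d_E$ from $y_i$, then $y_0,\dots,y_p\in B(a,\varepsilon)$, and $h$ and $h'$ vanish at $d_E(y_p)$.*

*Proof.* If $p=0$, take $h=0$. Otherwise let $\eta>0$ be small, and put
$$\eta_i=(p-i)\eta\quad(0\le i\le p),\qquad\beta_i=\eta^{-2(p-i)}\quad(0\le i<p),\qquad\beta_p=0.$$
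Starting from $y_0=a$, define
$$s_i=\operatorname{grad}F(y_i)+\beta_i\operatorname{grad}d_E(y_i),\qquad y_{i+1}=\exp_{y_i}\Big(-\tau_i\frac{F(y_i)+\eta_i}{\|s_i\|^2}\,s_i\Big).$$
Write $\varphi_i=d_E(y_i)$. As $\eta\to0$, all the points $y_i$ tend to $a$. Since $d_E$ is $C^1$ near $a$ with unit gradient,
$$\beta_i(\varphi_i-\varphi_{i+1})\to\tau_iF(a)>0\qquad(i<p).$$
Thus $\varphi_0>\dots>\varphi_p$ for small $\eta$, and the slope $(\eta_i-\eta_{i+1})/(\varphi_i-\varphi_{i+1})$ has exact order $\eta\beta_i$. Because $\beta_{i+1}\le\eta^2\beta_i$, this slope lies strictly between $\beta_{i+1}$ and $\beta_i$.

Consequently there is a convex $C^1$ function $h$, vanishing on $(-\infty,\varphi_p]$, with $h(\varphi_i)=\eta_i$ and $h'(\varphi_i)=\beta_i$ for all $i$. The points $y_i$ are then the required steps. □

The third lemma selects the indices of the jumps.

**Lemma 5.3.** *If B fails, there is a subsequence $\nu_j=\lambda_{n_j}$ whose products $\Pi_j=\prod_{i<j}(1+\nu_i)$ satisfy*
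$$\nu_j\Pi_j\to\infty,\qquad\sum_j\frac{\ln(1+\nu_j\Pi_j)}{\Pi_j}<\infty.\tag{6}$$
*If $\{\lambda_k\}$ is non increasing, is not summable and violates (T), one can take $n_j=j$.*

*Proof.* Start with a non summable subsequence $\{\nu_j\}$ violating (T). Put $\xi_j=\nu_j\Pi_j$. The terms of the series are $u_j=\nu_j\ln(1+\xi_j)/\xi_j$, and $\ln(1+\xi)/\xi$ is decreasing in $\xi$.

Choose $b_j\ge1$ with $b_j\to\infty$ and $\sum b_ju_j<\infty$. If $\xi_j\le b_j$, then $b_ju_j\ge\nu_j\ln2$. So the terms $\nu_j$ with $\xi_j\le b_j$ have a finite sum. Deleting them changes the products by bounded factors, and the remaining subsequence satisfies (6).

In the monotone case take $\nu_j=\lambda_j$, and suppose that $\xi_k\le b$. The indices $j\ge k$ with $\Pi_j\le2\Pi_k$ satisfy $\xi_j\le2b$, and their parameters add up to at least $\ln2$. Hence
$$\sum_{j\ge k}u_j\ge\frac{\ln2\,\ln(1+2b)}{2b}.$$
For each $b$, this is possible for only finitely many $k$. Thus $\xi_k\to\infty$. □

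**Theorem 5.1.** *Assume H. If A or B fails, then $\{\lambda_k\}$ is not admissible for $M$.*

*If B fails, there are a convex function $f:M\to\mathbb R$, with $f(z)=-1$ and $f\ge d_z-1$, and a starting point such that Algorithm 1 for the single inequality $f\le0$ satisfies $d(x^k,z)\to\infty$. The function $f$ is differentiable at every iterate.*

*If $\{\lambda_k\}$ is non increasing, is not summable and violates (T), then $f$ can be taken Lipschitz.*

*Proof.* Suppose first that $\sum_j\lambda_{jm+i}<\infty$. Take $f_{i+1}=d_z^2-1$, and let the other functions equal $-1$. A step for $f_{i+1}$ moves towards $z$ by at most $\lambda_kd(x^k,z)/2$. Therefore
$$d(x^k,z)\ge d(x^0,z)\prod_j(1-\lambda_{jm+i}/2).$$
The product is positive, so the right side exceeds 2 when $x^0$ is far enough from $z$.

Now suppose that B fails. Take $n_j,\nu_j,\Pi_j$ from Lemma 5.3, and put $n_{-1}=-1$. Enlarge $\rho_*$ so that every $\rho\ge\rho_*$ satisfies
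$$\ln\rho\ge\sigma+6,\qquad\rho\ge14\ln\rho,\qquad\rho\ge200.$$
By (6), we can choose $r_0$ so large that
$$r_0\inf_j\nu_j\Pi_j\ge2\rho_*,\qquad7\sum_j\frac{\ln(1+r_0\nu_j\Pi_j)}{\Pi_j}\le\frac{r_0}2.\tag{7}$$
Indeed, the last sum is $O(\ln r_0)$, because $\nu_j\Pi_j$ is bounded away from zero.

*Part 1: the trajectory.* Choose $a_0\in N$ with $d(z,a_0)=r_0$. We construct points $a_j\in N$ by induction, and write
$$r_j=d(z,a_j),\qquad\rho_j=\nu_jr_j,\qquad H_j=(a_j|a_{j+1})_z.$$
They will satisfy
$$(1+\nu_j)r_j-7\ln\rho_j\le r_{j+1}\le(1+\nu_j)r_j,\tag{8}$$
$$H_j\le r_j-2\ln\rho_j+1,\qquad|H_j-H_i|\ge2\quad(i<j).\tag{9}$$

Assume that $a_0,\dots,a_j$ have been constructed. Divide (8), for each earlier index $i$, by $\Pi_{i+1}$ and sum. By (7) we get
$$r_0\Pi_j/2\le r_j\le r_0\Pi_j.\tag{10}$$
In particular $\rho_j\ge\rho_*$. For $i<j$, (8) also gives
$$r_{i+1}-r_i\ge\rho_i/2\ge100.\tag{11}$$
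Put $D_j=\ln\min\{\rho_{j-1},\rho_j\}$, with $\rho_{-1}=\rho_0$. Then $\sigma+2\le D_j\le r_j$. Let $E_j\subset W_j$ be the sets given by Lemma 3.1 for $a_j$ and $D_j$.

We claim that some $\ell_j\in[2\ln\rho_j,3\ln\rho_j]$ satisfies
$$|r_j-\ell_j-H_i|\ge3\qquad\text{for all }i<j.$$
By (11), $H_i\le r_i\le r_j-100(j-i)$. So at most $(3\ln\rho_j+3)/100$ indices $i$ impose a restriction. Each excludes an interval of length 6. The total excluded length is less than $\ln\rho_j$, which proves the claim.

Apply Lemma 5.1 with $\nu_j$ and $\ell_j$. We obtain $\mu_j\in(0,1]$ and the $\nu_j$-step $x(\mu_j)$ from $a_j$ for the function $F^j=d_z-1+\mu_jd_{W_j}$.

Next apply Lemma 5.2 to $F^j$, $E_j$ and $a_j$, with the parameters $\lambda_k$ for $n_{j-1}<k<n_j$. It gives a function $h_j$ and points of $N$, which we call
$$x^{n_{j-1}+1}=a_j,\ \dots,\ x^{n_j}.$$
Let $a_{j+1}\in N$ be the $\nu_j$-step for $F^j$ from $x^{n_j}$. By Lemma 5.2, it is also the $\nu_j$-step for $F^j+h_j\circ d_{E_j}$.

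Take $\varepsilon<d(a_j,W_j)$ in Lemma 5.2, so small that $d(a_{j+1},x(\mu_j))\le1$. This is possible by continuity. Lemma 5.1 then gives (8). By (2), we have $|H_j-(r_j-\ell_j)|\le1$, and this gives (9). The induction is complete.

By (6) and (10), $\rho_j\to\infty$. Hence $D_j\to\infty$. Also $r_j\to\infty$ by (11), so $d(x^k,z)\to\infty$.

*Part 2: different stages do not interfere.* We show that
$$B(a_j,1)\cap N\subset E_i\qquad\text{whenever }i\ne j.\tag{12}$$
Let $x\in B(a_j,1)\cap N$. If $j<i$, then (2) and (11) give
$$(z|x)_{a_i}\ge r_i-r_{i-1}-1\ge\rho_{i-1}/2-1\ge D_i.$$

If $j>i$, let $H_p$ be the smallest of $H_i,\dots,H_{j-1}$. Apply Proposition 2.2 along the chain $a_p,\dots,a_i,a_j,\dots,a_{p+1}$. Using the separation in (9), we obtain
$$e^{-H_p}\le e^{-(a_i|a_j)_z}+\sum_{i\le l<j,\ l\ne p}e^{-H_l}\le e^{-(a_i|a_j)_z}+e^{-H_p}\sum_{n\ge1}e^{-2n}.$$
The last sum is less than $1/2$, so $(a_i|a_j)_z\le H_p+\ln2\le H_i+1$. By (2) and (9),
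$$(z|x)_{a_i}\ge r_i-H_i-2\ge2\ln\rho_i-3\ge D_i.$$
This proves (12).

*Part 3: the function.* Define on $M$
$$f=d_z-1+\sup_j\mu_jd_{W_j}+\sum_jh_j\circ d_{E_j}.$$
Every $E_j$ and $W_j$ contains $z$. So the supremum is finite, convex and 1-Lipschitz. The $j$-th term of the sum vanishes on $B(z,D_j-\sigma-1)$, so the sum is locally finite. Hence $f$ is a real convex function with $f(z)=-1$ and $f\ge d_z-1$.

Let $y=x^k$ with $n_{j-1}<k\le n_j$. By (12), $y\in E_i\subset W_i$ for every $i\ne j$. Thus, for all such $i$, the function $h_i\circ d_{E_i}$ vanishes on $B(y,1)$, and $\mu_id_{W_i}\le d_y$. On the other hand, $\mu_jd_{W_j}(y)>0$. It follows that
$$f=F^j+h_j\circ d_{E_j}\qquad\text{in a neighborhood of }y.$$
So $f$ is positive and differentiable at $x^k$, and $x^{k+1}$ is the unique $\lambda_k$-step for $f$ from $x^k$. The sequence of Part 1 is therefore the one generated by Algorithm 1.

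Finally, if $n_j=j$ for all $j$, then every $h_j$ is zero and $f$ is 2-Lipschitz. □

Theorems 4.1 and 5.1 together give the characterization.

**Corollary 5.1.** *Let $M$ satisfy H and have curvature bounded below. A sequence $\{\lambda_k\}\subset(0,2)$ is admissible for $M$ if and only if it satisfies A and B.*

## 6 Algorithm 2 and the test for monotone parameters

Suppose that a point $\hat x$ and known numbers $f_i^*$ satisfy the Slater type condition
$$f_i(\hat x)\le f_i^*<0,\qquad i=1,\dots,m.\tag{13}$$
The second method of [1] is the following.

**Algorithm 2**

**Step 1:** Choose $x^0\in M$.

**Step 2:** Put $i_k=(k\bmod m)+1$. If $f_{i_k}(x^k)\le0$, let $x^{k+1}=x^k$. If not, let $x^{k+1}$ be a $\lambda_k$-step for $f_{i_k}-f_{i_k}^*$ from $x^k$.

**Theorem 6.1.** *Let $\{\lambda_k\}\subset(0,2)$ be non increasing.*

*(a) If (T) holds and $M$ is complete with curvature bounded below, then Algorithm 1 converges to a point of $C$. Under (13), Algorithm 2 reaches $C$ after finitely many iterations.*

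*(b) If (T) fails and $M$ satisfies H, then for each of the two algorithms there are a single convex inequality satisfying (13) and a starting point such that $\inf_kd(x^k,C)>0$.*

*Proof.* The first assertion of (a) is contained in Theorem 4.1. For the second, apply Corollary 4.1 with $z=\hat x$. The subgradients used are bounded by some $L$. So each step actually taken has $q_k\ge c:=\min_i|f_i^*|/L$.

If no iterate is feasible, a step is taken in every block of $m$ consecutive indices. By monotonicity,
$$\sum_k\lambda_kq_k^2\ge c^2\sum_j\lambda_{jm+m-1}=\infty,$$
which contradicts Corollary 4.1.

For (b), suppose first that $\{\lambda_k\}$ is summable. Take $f=d_z^2-1$ and $f^*=-1$. Both algorithms satisfy $d(x^k,z)\ge d(x^0,z)\prod_j(1-\lambda_j/2)$, so a distant starting point suffices.

Otherwise take $f$ and $x^0$ from Theorem 5.1, whose iterates all lie outside $B(z,3)$. This settles Algorithm 1. Algorithm 2, applied to $f-1$ with $f^*=-1$ and $\hat x=z$, generates the same iterates. □

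**Example 6.1.** If $\sum\lambda_k^2<\infty$, then $P_k$ is comparable to $\exp\sum_{j<k}\lambda_j$. This gives the following thresholds for non increasing sequences that have the indicated form for large $k$. In the first row $a>0$.

| $\lambda_k$ | order of $P_k$ | (T) holds if and only if |
|---|---|---|
| $\dfrac ak$ | $k^a$ | $a\le1$ |
| $\dfrac1k+\dfrac b{k\ln k}$ | $k(\ln k)^b$ | $b\le1$ |
| $\dfrac1k+\dfrac1{k\ln k}+\dfrac c{k\ln k\,\ln\ln k}$ | $k\ln k\,(\ln\ln k)^c$ | $c\le2$ |

In particular, the classical conditions $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$ do not imply admissibility under H.

Any sequence with $\inf\lambda_k>0$, monotone or not, violates B because its products grow geometrically. So both convergence theorems of [1] fail on every manifold satisfying H, for every sequence of parameters that they allow.

Our last result is a lower bound on the speed of any admissible sequence. It holds already for $f=d_z^2$, a problem on which every constant parameter gives linear convergence.

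**Corollary 6.1.** *Assume H, and let $\{\lambda_k\}$ be admissible for $M$. Apply Algorithm 1 to $f=d_z^2$ with $x^0\ne z$. Then, for every $\varepsilon>0$,*
$$f(x^k)\ge k^{-1-\varepsilon}\qquad\text{for infinitely many }k.$$
*If the curvature of $M$ is bounded below, the exponent $1$ is attained by the admissible sequence $\lambda_k=1/(k+1)$.*

*Proof.* By Theorem 5.1, A and B hold. Hence $P_k\to\infty$, the whole sequence satisfies (T), and $\lambda_k\to0$ by Lemma 4.2. Since (T) holds, $P_k<k^{1+\varepsilon/2}$ for infinitely many $k$. On the other hand,
$$f(x^k)=f(x^0)\prod_{j<k}(1-\lambda_j/2)^2=P_k^{-1+o(1)}.$$
This proves the bound. For $\lambda_k=1/(k+1)$, the product has order $1/k$. □

## References

[1] Bento, G.C., Melo, J.G.: Subgradient method for convex feasibility on Riemannian manifolds, J. Optim. Theory Appl. **152**, 773-785 (2012)

[2] Censor, Y., Lent, A.: Cyclic subgradient projections, Math. Program. **24**, 233-235 (1982)

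[3] Wang, X.M., Li, C., Yao, J.C.: Subgradient projection algorithms for convex feasibility on Riemannian manifolds with lower bounded curvatures, J. Optim. Theory Appl. **164**, 202-217 (2015)

[4] Wang, X.M., Li, C., Wang, J.H., Yao, J.C.: Linear convergence of subgradient algorithm for convex feasibility on Riemannian manifolds, SIAM J. Optim. **25**, 2334-2358 (2015)

[5] Ferreira, O.P., Louzeiro, M.S., Prudente, L.F.: Iteration-complexity of the subgradient method on Riemannian manifolds with lower bounded curvature, arXiv:1808.06274 (2018)

[6] Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Melo, I.D.L.: Subgradient methods on manifolds with lower bounded curvature, arXiv:2605.24780 (2026)

[7] Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization, arXiv:2306.02959 (2023)

[8] Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space, arXiv:2610.26815 (2026)

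[9] Cheeger, J., Ebin, D.G.: Comparison Theorems in Riemannian Geometry, North-Holland, Amsterdam (1975)

[10] Nica, B., Špakula, J.: Strong hyperbolicity, Groups Geom. Dyn. **10**, 951-964 (2016)

[11] Bowditch, B.H.: Geometrical finiteness with variable negative curvature, Duke Math. J. **77**, 229-274 (1995)

[12] Anderson, M.T.: The Dirichlet problem at infinity for manifolds of negative curvature, J. Differential Geom. **18**, 701-721 (1983)

[13] Aharoni, R., Censor, Y.: Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, Linear Algebra Appl. **120**, 165-175 (1989)
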